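# THE EXTENDED EXTREMAL PRINCIPLE WITH NORMALS OF PRESCRIBED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.**A finite system of closed sets in an Asplund space is weakly stationary if and only if it satisfies the generalized Euler equation with Fréchet normals. We determine the Banach spaces in which the remainder $o(t)$ defining these normals can be replaced by $o(t^p)$, $1<p<2$, or by $O(\varphi(t))$, where $\varphi(t)/t$ is a concave modulus of continuity. The replacement is possible for all finite systems exactly when every continuous convex function on the space is differentiable with the same remainder on a dense set. The primal and dual regularity constants then coincide. For $O(\varphi)$ the condition is equivalent to the existence of an equivalent norm with modulus of smoothness $O(\varphi)$. For $o(t^p)$ it is strictly weaker than the corresponding renorming condition.

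*Mathematics Subject Classification.* 49J52, 46B20; Secondary: 46B03, 49K27.

*Key words and phrases.* Extremal principle, weak stationarity, regularity, Hölder normal, proximal normal, Asplund space, modulus of smoothness.

## 1. Introduction

The *Extremal principle* of Kruger and Mordukhovich [17] plays the role of the separation theorem for nonconvex sets. If closed sets can be moved apart by arbitrarily small translations, then at some nearby points they have normals which almost cancel. Kruger [13, 14] identified the primal property equivalent to this conclusion, *weak stationarity*. The resulting criterion is the *Extended extremal principle*. Both principles are valid in a Banach space precisely when it is Asplund [14, Theorems 4 and 5]. This rests on the work of Fabian [9] and of Mordukhovich and Shao [19].

The estimates of [14] were later sharpened to an equality between the primal and dual constants [15, 18]. The criterion has also been carried over to infinite collections [16], to more general separation statements [4] and to sequences of points [6]. The necessary and sufficient conditions in these papers use Fréchet normals. Such a normal says that, within distance $t$ of the base point, the set leaves a halfspace by at most $o(t)$. It gives no rate.

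Rates are available in sufficiently smooth spaces. If the modulus of smoothness has power type $p$, the variational principle of Borwein and Preiss [2] produces normals with remainder $O(t^p)$. In a Hilbert space, with $p=2$, these are the proximal normals. This is a sufficient condition, whereas the Asplund property describes the Fréchet case completely.

In this paper the complete description is obtained for the remainders
$$
o(t^p),\quad 1\le p<2,\qquad\text{and}\qquad O(\varphi(t)),
$$
where $\varphi(t)/t$ is any concave modulus of continuity. For each of them, the Extremal principle, the Extended extremal principle and the equality of the constants are all equivalent to dense differentiability of continuous convex functions with that remainder. The remainder $o(t)$ gives the known theorem. When the condition fails, some nonempty proper closed set has no nonzero normal of the prescribed order at any point.

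For $O(\varphi)$ we prove that a uniformly smooth renorming with modulus $O(\varphi)$ is necessary. Its sufficiency is a standard application of [2]. For $o(t^p)$, $1<p<2$, uniform smoothness of that order is not necessary, and the main difficulty is sufficiency. We pass from convex functions to arbitrary closed sets without constructing a norm or a bump function with remainder $o(t^p)$.

The closest earlier results come from the geometry of Banach spaces. Fabian [8] studied spaces whose convex functions have many points with remainder $O(t^2)$, and used them to characterize Hilbert spaces; see also [1]. Renormings of power type have been derived from everywhere smooth bump functions, assuming the absence of $c_0$ or the Radon–Nikodým property [7, 11]. Fabian, Hájek and Vanderwerff [10] characterized superreflexivity by a variational principle whose perturbations have locally Hölder derivatives. Our hypothesis concerns single points, which depend on the function, and involves no further assumption on the space.

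Section 2 contains the definitions and two quoted theorems. The renorming theorem is proved in Section 3. Section 4 makes the passage from convex to nonconvex functions. In Section 5 Fréchet normals are approximated by normals of higher order. The main result is Theorem 4 in Section 6, and Section 7 treats particular spaces.

All spaces are real Banach spaces. The closed ball with center $x$ and radius $\rho$ is $B_\rho(x)$, with $B_\rho=B_\rho(0)$ and $B=B_1$. We write
$$
\Delta_hf(x)=f(x+h)+f(x-h)-2f(x).
$$
For a continuous convex function $f$ and $\xi\in\partial f(x)$,
$$
0\le f(x+h)-f(x)-\langle\xi,h\rangle\le\Delta_hf(x). \tag{1}
$$

## 2. Stationarity, normals and remainders

Let $\Omega_1,\dots,\Omega_n$, $n>1$, be closed subsets of $X$ with a common point $x^\circ$. Following [14, (1) and (5)], put
$$
\theta_\rho[\Omega_1,\dots,\Omega_n](x^\circ)=\sup\Big\{r\ge0:\ \bigcap_{i=1}^n(\Omega_i-a_i)\cap B_\rho(x^\circ)\ne\emptyset\ \ \forall a_i\in B_r\Big\},
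$$
$$
\hat\theta[\Omega_1,\dots,\Omega_n](x^\circ)=\liminf_{\omega_i\overset{\Omega_i}{\to}x^\circ,\ \rho\to+0}\frac{\theta_\rho[\Omega_1-\omega_1,\dots,\Omega_n-\omega_n](0)}{\rho}.
$$
We omit the arguments when they are clear. The system is *locally extremal* at $x^\circ$ if $\theta_\rho=0$ for some $\rho>0$. It is *weakly stationary* if $\hat\theta=0$, and *regular* otherwise. Local extremality implies weak stationarity.

A *gauge* is a function $\varphi(t)=t\,m(t)$, where $m$ is continuous, concave and nondecreasing on $[0,\infty)$, $m(0)=0$, and $m(t)>0$ for $t>0$. The powers $t^p$, $1<p\le2$, are gauges. Concavity gives
$$
\varphi(ct)\le c^2\varphi(t)\quad(c\ge1),\qquad m(1)t^2\le\varphi(t)\quad(t\le1). \tag{2}
$$
A *remainder class* $\mathcal R$ is either $O(\varphi)$ for a gauge $\varphi$, or $o(t^p)$ with $1\le p<2$, both as $t\to+0$. Each class lies between $O(t^2)$ and $o(t)$ and is preserved by rescaling of arguments and values.

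**Definition 1.** Let $\mathcal R$ be a remainder class.

(i) A functional $x^*\in X^*$ is an *$\mathcal R$-normal* to $\Omega$ at $\omega\in\Omega$ if the function
$$t\mapsto\sup\{\langle x^*,x-\omega\rangle:\ x\in\Omega\cap B_t(\omega)\}$$
belongs to $\mathcal R$. The cone of these functionals is denoted $N_{\mathcal R}(\omega|\Omega)$.

(ii) A continuous convex function $f$ is *$\mathcal R$-smooth* at $x$ if $t\mapsto\sup_{h\in B_t}\Delta_hf(x)$ belongs to $\mathcal R$.

(iii) The space $X$ is *$\mathcal R$-Asplund* if every continuous convex function on $X$ is $\mathcal R$-smooth on a dense set.

These notions are invariant under equivalent renorming. By (1), $\mathcal R$-smoothness means Fréchet differentiability with remainder in $\mathcal R$. For $\mathcal R=o(t)$ one obtains the Fréchet normal cone $N$ and the Asplund spaces. In general $N_{\mathcal R}\subset N$, and $\mathcal R$-Asplund spaces are Asplund. The real line is $\mathcal R$-Asplund for every $\mathcal R$, since convex functions on it are twice differentiable almost everywhere.

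The dual constant of the system is
$$
\eta_{\mathcal R}=\lim_{\delta\to+0}\inf\Big\{\Big\|\sum_{i=1}^nx_i^*\Big\|:\ \omega_i\in\Omega_i\cap B_\delta(x^\circ),\ x_i^*\in N_{\mathcal R}(\omega_i|\Omega_i),\ \sum_{i=1}^n\|x_i^*\|=1\Big\},
$$
where $\inf\emptyset=+\infty$. We write $\eta$ when $\mathcal R=o(t)$. The condition $\eta_{\mathcal R}=0$ is the *generalized Euler equation with $\mathcal R$-normals*.

We use the following known results.

**Theorem A** ([15, Theorem 4]; see also [18, Theorem 1]). *In an Asplund space, $\hat\theta=\eta$ for every finite system of closed sets at each of their common points.*

With our convention both sides are $+\infty$ at interior points of the intersection.

**Theorem B** ([2]; [3, Theorem 2.5.3]). *Let $F$ be lower semicontinuous and bounded below on a closed subset $A$ of a Banach space. Let $p\ge1$, $\varepsilon,\lambda>0$, and let $z\in A$ satisfy $F(z)<\inf_AF+\varepsilon$. Then there are $y\in A\cap B_\lambda(z)$, points $z_k\in B_\lambda(y)$ and numbers $\mu_k\ge0$ with $\sum_k\mu_k=1$ such that $y$ minimizes on $A$ the function*
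$$F+\frac{\varepsilon}{\lambda^p}\sum_k\mu_k\|\cdot-z_k\|^p .$$

## 3. Smooth norms

Call a norm *$\varphi$-smooth* if its modulus of smoothness is $O(\varphi)$, that is, if for some $C$
$$
\|x+h\|+\|x-h\|-2\le C\varphi(\|h\|)\qquad(\|x\|=1,\ h\in X).
$$
The left-hand side is at most $2\|h\|$, so only $h$ in a fixed neighborhood of zero need be checked. We first record some standard estimates.

**Proposition 1.** *Let the norm be $\varphi$-smooth. Then there is $L>0$ such that*
$$
\Delta_h\|\cdot\|^2(x)\le L\varphi(\|h\|)\qquad(x,h\in B), \tag{3}
$$
*and, if $\varphi(t)=t^p$,*
$$
\Delta_h\|\cdot\|^p(x)\le L\|h\|^p\qquad(x,h\in X). \tag{4}
$$
*A finite $\ell_2$-sum of $\varphi$-smooth norms is $\varphi$-smooth.*

*Proof.* By continuity we may assume $x\ne0$. Put $a_\pm=\|x\pm h\|-\|x\|$. Then $|a_\pm|\le\|h\|$ and $a_++a_-\le C\|x\|\varphi(\|h\|/\|x\|)$. Hence
$$
\Delta_h\|\cdot\|^2(x)=2\|x\|(a_++a_-)+a_+^2+a_-^2\le2C\|x\|^2\varphi(\|h\|/\|x\|)+2\|h\|^2, \tag{5}
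$$
and (2) gives (3). Inequality (4) follows in the same way from
$$(s+a)^p\le s^p+ps^{p-1}a+|a|^p\qquad(s\ge0,\ s+a\ge0).$$
The equality in (5) shows that (3) in turn implies $\varphi$-smoothness. Since (3) passes to finite $\ell_2$-sums, the last assertion follows. □

**Theorem 1.** *If $X$ is $O(\varphi)$-Asplund, then it has an equivalent $\varphi$-smooth norm.*

*Proof.* For a convex 1-Lipschitz function $f$ put
$$\kappa(f,x)=\sup_{h\ne0}\Delta_hf(x)/\varphi(\|h\|).$$
Since $\Delta_hf(x)\le2\|h\|$, this number is finite exactly when $f$ is $O(\varphi)$-smooth at $x$.

We claim that there is $K\ge1/m(1)$ such that every convex 1-Lipschitz $f$ satisfies
$$
\kappa(f,x)\le2K\quad\text{for some }x\in B. \tag{6}
$$
Otherwise there are such functions $f_k$, $k\ge1$, with $f_k(0)=0$ and $\kappa(f_k,\cdot)>4^k$ on $B$. Second differences of convex functions are nonnegative. Therefore $f=\sum_k2^{-k}f_k$ has $\kappa(f,\cdot)=\infty$ on $B$, contrary to the hypothesis.

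Let $\mathcal C$ be the set of even convex 1-Lipschitz functions $u$ for which $u-\|\cdot\|$ is nonnegative and bounded. It is complete in the uniform metric. Define
$$
Tu(x)=\sup_{h\in X}\Big\{\frac{u(x+h)+u(x-h)}2-K\varphi(\|h\|)\Big\}.
$$
As $t-K\varphi(t)\le1$ for all $t\ge0$, we have $u\le Tu\le u+1$. Thus $T$ is a nonexpansive map of $\mathcal C$ into itself. For $0<\lambda<1$ the contraction $u\mapsto\lambda\|\cdot\|+(1-\lambda)Tu$ has a fixed point $u_\lambda\in\mathcal C$, and
$$
(1-\lambda)(Tu_\lambda-u_\lambda)=\lambda(u_\lambda-\|\cdot\|). \tag{7}
$$
By (6), $Tu_\lambda(x)=u_\lambda(x)$ at some $x\in B$. At this point (7) gives $u_\lambda(x)=\|x\|\le1$. An even convex function is smallest at zero, so $u_\lambda(0)\le1$. Hence $u_\lambda\le\|\cdot\|+1$ on $X$. Using (7) again,
$$
\Delta_hu_\lambda(x)\le2K\varphi(\|h\|)+\frac{2\lambda}{1-\lambda}\qquad(x,h\in X).
$$
By Tychonoff's theorem, $u_\lambda$ has a pointwise cluster point $u\in\mathcal C$ as $\lambda\to0$. It satisfies
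$$
\|x\|\le u(x)\le\|x\|+1,\qquad\Delta_hu(x)\le2K\varphi(\|h\|). \tag{8}
$$

The set $\{u\le2\}$ is convex and symmetric, and lies between $B$ and $2B$. Its Minkowski functional $|\cdot|$ is therefore an equivalent norm. Let $|x|=1$ and $\xi\in\partial u(x)$. Then
$$u(x)=2,\quad\|x\|\le2,\quad\|\xi\|\le1,\quad\langle\xi,x\rangle\ge u(x)-u(0)\ge1.$$
For $h$ with $\|h\|\le1/4$ and $300K\,m(\|h\|)\le1$, put
$$
s=\frac{\langle\xi,h\rangle}{\langle\xi,x\rangle}+300K\varphi(\|h\|),\qquad w=\frac{h-sx}{1+s}.
$$
Then $|s|\le2\|h\|\le1/2$, $\|w\|\le10\|h\|$ and $\langle\xi,w\rangle\le-200K\varphi(\|h\|)$. By (1), (2) and (8),
$$u(x+w)\le2+\langle\xi,w\rangle+2K\varphi(\|w\|)\le2.$$
Since $x+w=(x+h)/(1+s)$, we get $|x+h|\le1+s$. Adding the same estimate for $-h$ yields
$$|x+h|+|x-h|-2\le600K\varphi(\|h\|).$$
By (2) and the equivalence of the norms, $|\cdot|$ is $\varphi$-smooth. □

**Remark 1.** Iteration of $T$ amounts to optimization over dyadic martingales, which is Pisier's method of renorming [20]. The passage to a Minkowski functional is also classical; cf. [7, 11]. The additional ingredient is equation (7). It lets a single point of smoothness bound the whole function.

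## 4. Local minima of nonconvex functions

In this section $1<p<2$, and $Y$ is a space with a $t^p$-smooth norm. Let $\mathcal L$ be the space of real functions on $Y$ that are Lipschitz on bounded sets. For $\gamma>0$ let $\mathcal T_\gamma$ consist of the functions
$$
\psi=\ell+\sum_k\gamma_k\|\cdot-z_k\|^p,
$$
where $\ell$ is continuous and affine, $(z_k)$ is bounded, $\gamma_k\ge0$ and $\sum_k\gamma_k\le\gamma$. These functions are convex and belong to $\mathcal L$. By (1) and (4) they are Fréchet differentiable, and
$$
\psi(y+h)\le\psi(y)+\langle\psi'(y),h\rangle+L\gamma\|h\|^p\qquad(y,h\in Y). \tag{9}
$$
We are interested in the following property of $Y$.

**(P)** *For every $f\in\mathcal L$, every nonempty open set $G$ and every $\gamma>0$, there is $\psi\in\mathcal T_\gamma$ such that $f+\psi$ has a local minimum in $G$.*

Theorem B gives this conclusion for large $\gamma$. To reach small $\gamma$, we study the perturbations that can be exchanged for members of $\mathcal T_\gamma$.

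**Definition 2.** A function $V\in\mathcal L$ belongs to $\mathcal S_\gamma$ if the following holds for all $f\in\mathcal L$, all open sets $G$ and all $\gamma'>\gamma$: if $f+V$ has a local minimum in $G$, then so does $f+\psi$ for some $\psi\in\mathcal T_{\gamma'}$.

**Proposition 2.** *The classes $\mathcal S_\gamma$ have the following properties.*

(i) *$\mathcal T_\gamma\subset\mathcal S_\gamma$, and $c\mathcal S_\gamma=\mathcal S_{c\gamma}$ for $c>0$. Each class is invariant under translations of the argument and addition of constants.*

(ii) *$\mathcal S_{\gamma_1}+\mathcal S_{\gamma_2}\subset\mathcal S_{\gamma_1+\gamma_2}$.*

(iii) *Let $V\in\mathcal L$. Suppose that for each $y$ there is $W\in\mathcal S_\gamma$ with $W(y)=V(y)$ and $W\ge V$ near $y$. Then $V\in\mathcal S_\gamma$.*

(iv) *If $U\in\mathcal L$ is the pointwise infimum of a subfamily of $\mathcal S_\gamma$, then $U\in\mathcal S_\gamma$.*

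*Proof.* Assertion (i) follows from the definitions.

(ii) Let $f+V_1+V_2$ have a local minimum in $G$. Exchange $V_1$ for some $\psi_1$, using Definition 2 with $f+V_2$ in place of $f$. Then exchange $V_2$, with $f+\psi_1$ in place of $f$.

(iii) A local minimum of $f+V$ at $y$ is also a local minimum of $f+W$.

(iv) Let $y$ minimize $f+U$ on $B_{2r}(y)\subset G$. Given $\gamma'>\gamma$, put $\sigma=(\gamma'-\gamma)/2$. Choose $V$ in the subfamily with $V(y)<U(y)+\sigma r^p$. Since $V\ge U$,
$$(f+V)(y)<\inf_{B_{2r}(y)}(f+V)+\sigma r^p.$$
Theorem B with $\lambda=r$ gives $\psi_0\in\mathcal T_\sigma$ such that $f+\psi_0+V$ has a local minimum in $B_r(y)$. It remains to exchange $V$ for a member of $\mathcal T_{\gamma+\sigma}$. □

The next proof adapts Perron's method from the theory of viscosity solutions [5]. Its key point is that the least admissible majorant of a seminorm is convex, so that the hypothesis on convex functions applies to it.

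**Theorem 2.** *Let $1<p<2$, and let $Y$ be a finite product of $o(t^p)$-Asplund spaces, with an equivalent $t^p$-smooth norm. Then $Y$ has property* (P).

*Proof.* Let $\nu_j(y)$ be the norm of the $j$th component of $y$. Fix $j$ and $\gamma>0$, and put
$$
\mathcal F=\{V\in\mathcal S_\gamma:\ V\ge\nu_j\},\qquad U=\inf_{V\in\mathcal F}V.
$$
Since $p>1$, the family contains $\gamma\|\cdot\|^p+c$ for large $c$. Thus $U$ is finite.

If $V\in\mathcal F$, then $V(\cdot+h)+\nu_j(h)\in\mathcal F$ for each $h$. Consequently
$$U(y)\le U(y+h)+\nu_j(h).$$
So $U$ is Lipschitz and depends only on the $j$th component. By Proposition 2(iv), $U\in\mathcal F$. By parts (i) and (ii) and the convexity of $\nu_j$,
$$\tfrac12\big(U(\cdot+h)+U(\cdot-h)\big)\in\mathcal F.$$
This function therefore majorizes $U$. Hence $U$ is midpoint convex and, being continuous, convex. The hypothesis on the $j$th factor shows that $U$ is $o(t^p)$-smooth on a dense subset of $Y$.

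We claim that $U=\nu_j$. Otherwise the open set $\{U>\nu_j\}$ contains a point $\bar y$ of $o(t^p)$-smoothness. Choose $r>0$ such that $\inf_{B_r(\bar y)}(U-\nu_j)>0$ and
$$
U(\bar y+h)\le U(\bar y)+\langle U'(\bar y),h\rangle+\frac\gamma2\|h\|^p\qquad(h\in B_r).
$$
Choose $0<\varepsilon<\frac\gamma2(r/2)^p$ with $U-\varepsilon\ge\nu_j$ on $B_r(\bar y)$. Define $\psi\in\mathcal T_\gamma$ by
$$\psi(\bar y+h)=U(\bar y)-\varepsilon+\langle U'(\bar y),h\rangle+\gamma\|h\|^p.$$
Then $\psi\ge\nu_j$ on $B_r(\bar y)$, and $\psi>U$ on $B_r(\bar y)\setminus B_{r/2}(\bar y)$.

Let $V=\min(U,\psi)$ on $B_r(\bar y)$ and $V=U$ elsewhere. Then $V\in\mathcal L$ and $V\ge\nu_j$. At each point either $U$ or $\psi$ serves as $W$ in Proposition 2(iii). Thus $V\in\mathcal F$. But $V(\bar y)<U(\bar y)$, a contradiction.

We have shown that $\nu_j\in\mathcal S_\gamma$ for all $j$ and all $\gamma>0$. By Proposition 2, every $\mathcal S_\gamma$ contains all positive multiples and translates of the equivalent norm $\nu=\sum_j\nu_j$. Now take $f\in\mathcal L$ and $y\in G$. For large $c$, the function $f+c\,\nu(\cdot-y)$ has a local minimum at $y$. Definition 2 gives (P). □

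## 5. Approximation of normals

Say that *$\mathcal R$-normals approximate Fréchet normals* in a space if, for every closed set $\Omega$, every $\omega\in\Omega$, every $x^*\in N(\omega|\Omega)$ and every $\varepsilon>0$, there are $y\in\Omega$ and $y^*\in N_{\mathcal R}(y|\Omega)$ with
$$\|y-\omega\|<\varepsilon,\qquad\|y^*-x^*\|<\varepsilon.$$
This property is invariant under equivalent renorming.

**Proposition 3.** *If the norm is $\varphi$-smooth, then $O(\varphi)$-normals approximate Fréchet normals.*

*Proof.* Let $x^*\in N(\omega|\Omega)$ and $0<\varepsilon<1$. Choose $0<r<\varepsilon$ such that $\langle x^*,x-\omega\rangle\le\varepsilon r/2$ on $A=\Omega\cap B_{2r}(\omega)$. Apply Theorem B to $-x^*$ with exponent 2, tolerance $\varepsilon r$ and $\lambda=r$. Some $y\in\Omega\cap B_r(\omega)$ then minimizes $\psi-x^*$ on $A$, where
$$\psi=\frac\varepsilon r\sum_k\mu_k\|\cdot-z_k\|^2,\qquad z_k\in B_r(y).$$
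Any $\xi\in\partial\psi(y)$ has $\|\xi\|\le2\varepsilon$. By (1) and (3), for $x\in\Omega$ near $y$,
$$\langle x^*-\xi,x-y\rangle\le\frac{\varepsilon L}{r}\,\varphi(\|x-y\|).$$
Thus $x^*-\xi$ is an $O(\varphi)$-normal at $y$. □

To obtain $o(t^p)$-normals we must reduce the constant on small scales while keeping control on the larger ones.

**Proposition 4.** *Let $1<p<2$, and let $Y$ have a $t^p$-smooth norm and property* (P)*. Let $A\subset Y$ be closed and bounded, $x\in A$, $x^*\in Y^*$, $\gamma>0$, and*
$$\langle x^*,u-x\rangle\le\gamma\|u-x\|^p\qquad(u\in A).$$
*Then for each $\varepsilon>0$ there are $\tilde x\in A$ and $\tilde x^*\in Y^*$ with $\|\tilde x-x\|<\varepsilon$, $\|\tilde x^*-x^*\|<\varepsilon$ and*
$$
\langle\tilde x^*,u-\tilde x\rangle\le3L\gamma\|u-\tilde x\|^p\quad\text{for all }u\in A, \tag{10}
$$
$$
\langle\tilde x^*,u-\tilde x\rangle\le\varepsilon\|u-\tilde x\|^p\quad\text{for all }u\in A\text{ near }\tilde x. \tag{11}
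$$

*Proof.* Assume $x=0$. Put
$$F(u,y)=2\gamma\|u-y\|^p-\langle x^*,u\rangle,\qquad g(y)=\inf_{u\in A}F(u,y).$$
Since $A$ is bounded, $g\in\mathcal L$, and there is $M$ such that $|F(u,y)-F(u,0)|\le M\|y\|$ for $u\in A$, $y\in B$. Also $F(u,0)\ge\gamma\|u\|^p$ on $A$.

Fix $0<\sigma<\min(1,\gamma)$. By (P) there are $\psi\in\mathcal T_\sigma$, $\bar y\in B_\sigma$ and $0<s<\sigma$ such that $\bar y$ minimizes $g+\psi$ on $B_{2s}(\bar y)$. Choose $\bar u\in A$ with $F(\bar u,\bar y)<g(\bar y)+\sigma s^p$. As $g(\bar y)\le F(0,\bar y)\le M\sigma$,
$$
\gamma\|\bar u\|^p\le F(\bar u,0)\le(2M+1)\sigma. \tag{12}
$$

Give $Y\times Y$ the norm $(\|u\|^p+\|y\|^p)^{1/p}$. Apply Theorem B to $F(u,y)+\psi(y)$ on $A\times B_{2s}(\bar y)$, starting at $(\bar u,\bar y)$, with tolerance $\sigma s^p$ and $\lambda=s$. We obtain a point $(\tilde x,\tilde y)$ within distance $s$ of $(\bar u,\bar y)$ that minimizes on this set a function
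$$F(u,y)+\psi_1(u)+(\psi+\psi_2)(y).$$
Here $\psi_1,\psi_2\in\mathcal T_\sigma$ and $\|\psi_1'(\tilde x)\|\le p\sigma s^{p-1}\le2\sigma$.

Let $\xi$ be the derivative of $2\gamma\|\cdot\|^p$ at $\tilde x-\tilde y$. Since $\tilde y$ is interior to $B_{2s}(\bar y)$, differentiation in $y$ gives $(\psi+\psi_2)'(\tilde y)=\xi$. Put
$$\tilde x^*=x^*-\xi-\psi_1'(\tilde x).$$

Compare the minimizer first with $(u,\tilde y)$, $u\in A$. By (9),
$$\langle\tilde x^*,u-\tilde x\rangle\le L(2\gamma+\sigma)\|u-\tilde x\|^p,$$
which implies (10). Next compare it with $(u,\tilde y+u-\tilde x)$, where $u\in A\cap B_s(\tilde x)$. The term $2\gamma\|u-y\|^p$ does not change, so (9) gives
$$\langle\tilde x^*,u-\tilde x\rangle\le3L\sigma\|u-\tilde x\|^p.$$

By (12), $\tilde x$ and $\tilde y$ tend to zero as $\sigma\to0$. Then $\|\xi\|\le2\gamma p\|\tilde x-\tilde y\|^{p-1}\to0$, and so $\tilde x^*\to x^*$. All the assertions hold for small $\sigma$. □

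Moving both variables together is the usual way of transferring subgradients through an infimal convolution; cf. [5]. Here it is essential that (10) and (11) hold at the same point.

**Proposition 5.** *Let $1<p<2$, and let $Y$ have a $t^p$-smooth norm and property* (P)*. Then $o(t^p)$-normals approximate Fréchet normals in $Y$.*

*Proof.* By Proposition 3 it suffices to approximate an $O(t^p)$-normal $x_0^*$ to a closed set $\Omega$ at a point $x_0$. Let $0<\delta<1$. Choose $\gamma_0>0$ and $0<r_0<\delta$ so that the inequality
$$
\langle x_k^*,u-x_k\rangle\le\gamma_k\|u-x_k\|^p\qquad\big(u\in A_k:=\Omega\cap B_{r_k}(x_k)\big) \tag{13}
$$
holds for $k=0$. Put $\gamma_k=2^{-k}\gamma_0$.

Given (13), apply Proposition 4 to $A_k$ with
$$\varepsilon_k=\min(r_k/4,\ \gamma_{k+1}r_k^p),$$
and call the resulting pair $(x_{k+1},x_{k+1}^*)$. The point $x_{k+1}$ is interior to $B_{r_k}(x_k)$, and $\varepsilon_k\le\gamma_{k+1}$. Thus (11) yields (13) for $k+1$ with some $0<r_{k+1}\le r_k/2$.

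We have $\varepsilon_{k+1}\le\varepsilon_k/2$. Hence the sequences converge to some $x\in\Omega$ and $x^*\in Y^*$, with
$$\max(\|x-x_k\|,\|x^*-x_k^*\|)\le2\varepsilon_k\le r_k/2.$$
In particular the limits are within $\delta$ of $x_0$ and $x_0^*$, and $\|x_k^*\|\le\|x_0^*\|+1$ for all $k$.

Let $u\in\Omega$ and $0<t:=\|u-x\|\le r_0/2$. Choose $k$ with $r_{k+1}/2<t\le r_k/2$. Then
$$u\in A_k,\qquad\|u-x_{k+1}\|\le2t,\qquad\varepsilon_{k+1}\le\gamma_k(2t)^p.$$
Using (10) for the pair $(x_{k+1},x_{k+1}^*)$, we obtain
$$
\begin{aligned}
\langle x^*,u-x\rangle&\le\langle x_{k+1}^*,u-x_{k+1}\rangle+2\varepsilon_{k+1}\big(t+\|x_{k+1}^*\|\big)\\
&\le\big(3L+2\|x_0^*\|+4\big)\gamma_k(2t)^p.
\end{aligned}
$$
As $t\to0$ we have $k\to\infty$ and $\gamma_k\to0$. So $x^*$ is an $o(t^p)$-normal at $x$. □

**Theorem 3.** *For every remainder class $\mathcal R$, the $\mathcal R$-normals approximate Fréchet normals in each finite product of $\mathcal R$-Asplund spaces.*

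*Proof.* For $o(t)$ there is nothing to prove. For $O(\varphi)$ the product has an equivalent $\varphi$-smooth norm by Theorem 1 and Proposition 1, and Proposition 3 applies.

For $o(t^p)$ with $p>1$, the factors are in particular $O(t^p)$-Asplund. The product therefore has an equivalent $t^p$-smooth norm. Apply Theorem 2 and Proposition 5. □

## 6. Dual criteria

**Proposition 6.** *If $X$ is Asplund and $\mathcal R$-normals approximate Fréchet normals in $X$, then $\hat\theta=\eta_{\mathcal R}$ for every finite system of closed sets at each of their common points.*

*Proof.* The inclusion $N_{\mathcal R}\subset N$ gives $\eta\le\eta_{\mathcal R}$. Conversely, take Fréchet normals at points of $B_\delta(x^\circ)$ with $\sum_i\|x_i^*\|=1$. Approximate them by $\mathcal R$-normals at points of $B_{2\delta}(x^\circ)$, and divide by the sum of the new norms. This changes $\|\sum_ix_i^*\|$ arbitrarily little. Hence $\eta_{\mathcal R}=\eta$, and Theorem A applies. □

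**Proposition 7.** *If a space $H$ is not $\mathcal R$-Asplund, then there is a Lipschitz convex function $g$ on $H$ whose hypograph has no nonzero $\mathcal R$-normal at any point.*

*Proof.* Some continuous convex $f$ is not $\mathcal R$-smooth at any point of a ball. Shrink the ball so that $f$ is Lipschitz near it. Infimal convolution with a large multiple of the norm makes $f$ globally Lipschitz without changing it near that ball. After normalization, the ball is $B$ and $f(0)=0$.

The function $g=\sum_{k\ge1}2^{-k}f(\cdot/k)$ is convex and Lipschitz, and
$$\Delta_hg(x)\ge2^{-k}\Delta_{h/k}f(x/k).$$
Taking $k\ge\|x\|$ shows that $g$ is nowhere $\mathcal R$-smooth.

Suppose that $(\xi,\lambda)\ne0$ is an $\mathcal R$-normal to $\{(x,\mu):\mu\le g(x)\}$. Its base point is on the boundary, so it has the form $(x,g(x))$. Downward displacements show that $\lambda\ge0$. Since $g$ is Lipschitz, there is $r\in\mathcal R$ with
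$$\langle\xi,h\rangle+\lambda\big(g(x+h)-g(x)\big)\le r(\|h\|).$$
If $\lambda=0$, this forces $\xi=0$. Thus $\lambda>0$. Adding the inequalities for $h$ and $-h$ shows that $g$ is $\mathcal R$-smooth at $x$, a contradiction. □

We can now prove the main result.

**Theorem 4.** *Let $X$ be a Banach space. Let $\mathcal R$ be $O(\varphi)$ for a gauge $\varphi$, or $o(t^p)$ with $1\le p<2$. The following are equivalent.*

(i) *$X$ is $\mathcal R$-Asplund.*

(ii) *For all $n>1$, all closed sets $\Omega_1,\dots,\Omega_n\subset X$ and all $x^\circ\in\bigcap_i\Omega_i$,*
$$\hat\theta[\Omega_1,\dots,\Omega_n](x^\circ)=\eta_{\mathcal R}[\Omega_1,\dots,\Omega_n](x^\circ).$$

(iii) *The Extended extremal principle holds with $\mathcal R$-normals: a finite system of closed sets is weakly stationary at a common point if and only if $\eta_{\mathcal R}=0$ there.*

(iv) *The Extremal principle holds with $\mathcal R$-normals: $\eta_{\mathcal R}=0$ for every locally extremal finite system of closed sets.*

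(v) *Every nonempty proper closed subset of $X$ has a nonzero $\mathcal R$-normal at some point.*

*For $\mathcal R=O(\varphi)$ they are also equivalent to*

(vi) *$X$ has an equivalent $\varphi$-smooth norm.*

*Proof.* Theorem 3 and Proposition 6 give (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇒ (iv) are immediate.

(iv) ⇒ (v). Let $x^\circ$ be a boundary point of the closed set $\Omega$. The pair $\Omega,\{x^\circ\}$ is locally extremal at $x^\circ$. If $\Omega$ had no nonzero $\mathcal R$-normal, this pair would have $\eta_{\mathcal R}=1$.

(v) ⇒ (i). We may assume $X\ne\{0\}$ and write $X\cong H\times\mathbb R$. By Proposition 7, $H$ is $\mathcal R$-Asplund. Hence
$$X\times\mathbb R\cong H\times\mathbb R\times\mathbb R$$
is a finite product of $\mathcal R$-Asplund spaces, and in particular it is Asplund. By Theorem 3 and Proposition 6 it satisfies (ii), and therefore (v). Proposition 7, now applied to $X$, gives (i).

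Finally, (i) ⇒ (vi) is Theorem 1. A space satisfying (vi) is reflexive, hence Asplund. Propositions 3 and 6 then give (vi) ⇒ (ii). □

**Corollary 4.1.** *The Extended extremal principle holds in $X$ with $O(\varphi)$-normals for some gauge $\varphi$ if and only if $X$ is superreflexive. It holds with $O(t^2)$-normals if and only if $X$ has an equivalent norm with modulus of smoothness of power type 2.*

*Proof.* A $\varphi$-smooth norm is uniformly smooth, so it forces superreflexivity. Conversely, every superreflexive space has an equivalent $t^p$-smooth norm for some $1<p\le2$ [20]. Apply Theorem 4. □

Thus in $c_0$, and in every reflexive space that is not superreflexive, the Fréchet remainder in [14, Corollary 4.1] cannot be replaced by any fixed gauge.

**Remark 2.** The scale ends at $O(t^2)$. If $0\ne\xi\in H^*$, the last part of the proof of Proposition 7 shows that the hypograph of $\langle\xi,\cdot\rangle^2$ has no nonzero normal with remainder $o(t^2)$. The Extremal principle with this remainder therefore fails in every space of dimension at least two.

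## 7. Special cases

### 7.1. Lebesgue spaces

For $1<r<\infty$ the norm of $L^r$ is $t^{\min(r,2)}$-smooth [7]. Hence Theorem 4(ii) holds there with $\mathcal R=O(t^{\min(r,2)})$.

For $1<r<2$ the class $O(t^r)$ cannot be replaced by $o(t^r)$ in infinite dimensions. Indeed, let $f(x)=\|x\|_r^r$ on $\ell_r$, and let $e_k$ be the unit vectors. For every $x$ and every $t>0$,
$$\Delta_{te_k}f(x)\to2t^r\qquad(k\to\infty).$$
So $\ell_r$ is not $o(t^r)$-Asplund. Composing $f$ with a projection onto a copy of $\ell_r$ gives the same conclusion for every infinite dimensional $L^r$.

### 7.2. Asymptotically smooth spaces

For $o(t^p)$ there is a sufficient condition that disregards finitely many directions. The modulus of asymptotic smoothness of a norm $|\cdot|$ is
$$
\bar\rho(t)=\sup_{|x|=1}\ \inf_Z\ \sup_{z\in Z,\ |z|\le t}\big(|x+z|-1\big),
$$
where $Z$ runs over the closed subspaces of finite codimension. Its use in differentiability questions is developed in [12].

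**Proposition 8.** *Let $1<p<2$. Suppose that $X$ has an equivalent $t^p$-smooth norm $\|\cdot\|$ and an equivalent norm $|\cdot|$ with $\bar\rho(t)=o(t^p)$. Then $X$ is $o(t^p)$-Asplund.*

*Proof.* By Propositions 5 and 6 and Theorem 4, it suffices to verify (P). Fix $f\in\mathcal L$, a nonempty open set $G$ and $\gamma>0$. After translation and scaling we may assume that $|\cdot|\le\|\cdot\|$ and that $G$ contains $D=\{x:|x|\le3\}$. Balls $B_t$ refer to $\|\cdot\|$.

Put $b=\max(|\cdot|,1)$. For each $x$ and $t>0$ there is a closed subspace $Z$ of finite codimension with
$$
b(x+z)\le b(x)+\bar\rho(t)+t^2\qquad(z\in Z\cap B_t). \tag{14}
$$
To see this, write $x=sv$ with $s\ge0$ and $|v|=1$. Choose $Z$ so that $|\pm v+z|\le1+\bar\rho(t)+t^2$ on $Z\cap B_t$. Then use convexity if $s\le1$, and the triangle inequality if $s>1$.

Take $K>1+\sup_Df-\inf_Df$. Choose $0<t<1/2$ so small that
$$t^2+K(\bar\rho(t)+t^2)\le\tau/3,\qquad\text{where }\tau=\gamma(t/2)^p.$$
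Choose $\bar x\in D$ with $(f+Kb)(\bar x)<\inf_D(f+Kb)+t^2$. The choice of $K$ gives $|\bar x|<2$. With $Z$ supplied by (14) at $\bar x$,
$$f(\bar x+z)\ge f(\bar x)-\tau/3\qquad(z\in Z\cap B_t).$$

The unit ball of $X/Z$ lies in the convex hull of finitely many vectors of norm at most 2. Lift them to vectors of norm at most 3, and let $E$ be their span. Every $h\in X$ then has a decomposition
$$
h=e+z,\qquad e\in E,\ z\in Z,\qquad\|e\|\le3\|h\|,\ \|z\|\le4\|h\|. \tag{15}
$$
Let $\Lambda$ be a Lipschitz constant of $f$ on $D$. Choose a positive definite quadratic form $Q$ on $E$ with $Q(e)\ge\Lambda\|e\|-\tau/3$ for all $e$. On $(E\cap B_t)\times(Z\cap B_t)$ we then have
$$f(\bar x+e+z)+Q(e)\ge f(\bar x)-2\tau/3.$$

Apply Theorem B to the left-hand side, in the $\ell_p$-sum of $E$ and $Z$, starting at $(0,0)$ with tolerance $\tau$ and $\lambda=t/2$. The resulting minimizer is interior. By (9) there are $\tilde x\in D$ and a continuous linear functional $\ell$ on $E\times Z$ such that, for small $e$ and $z$,
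$$f(\tilde x+e+z)\ge f(\tilde x)-\ell(e,z)-L\gamma(\|e\|^p+\|z\|^p)-Q(e).$$
Taking $z=-e\in E\cap Z$ shows that $\ell$ vanishes on the kernel of $(e,z)\mapsto e+z$. Thus $\ell(e,z)=\langle\xi,e+z\rangle$, and $\xi\in X^*$ by (15). Since $Q(e)=o(\|e\|^p)$ and $3^p+4^p\le25$, the function
$$f+\xi+26L\gamma\|\cdot-\tilde x\|^p$$
has a local minimum at $\tilde x$. As $\gamma$ is arbitrary, (P) follows. □

In particular, a space whose modulus of smoothness is $o(t^p)$ is $o(t^p)$-Asplund: in the definition of $\bar\rho$ take for $Z$ the kernel of a norming functional at $x$. The converse fails even after renorming.

**Example.** Let $1<p<2$ and $X=\big(\bigoplus_n\ell_p^n\big)_{\ell_2}$. Apply (5) in each summand, add, and use Hölder's inequality. This gives
$$\Delta_h\|\cdot\|^2(x)\le2C\|x\|^{2-p}\|h\|^p+2\|h\|^2,$$
so the norm is $t^p$-smooth. Taking tails of the sum as subspaces $Z$ gives $\bar\rho(t)\le\sqrt{1+t^2}-1$. By Proposition 8 and Theorem 4, the Extended extremal principle holds in $X$ with $o(t^p)$-normals.

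Suppose that $X$ had an equivalent norm with modulus of smoothness $o(t^p)$. A limit of its restrictions to the spaces $\ell_p^n$ along a free ultrafilter would be an equivalent norm on $\ell_p$ with the same property. Then $\ell_p$ would be $o(t^p)$-Asplund, contrary to Section 7.1. So $X$ has no such norm. By Theorem 4, the principle with $O(\varphi)$-normals fails in $X$ for every gauge $\varphi(t)=o(t^p)$.
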